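# Semidefinite constraints in the edge variables for the traveling salesman problem: cuts, combs and matrix order

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An instance of the traveling salesman problem (TSP) is a complete graph on $n$ vertices with a cost on each edge. The task is to find a cheapest tour, that is, a cheapest cycle through all the vertices. Exact methods work with relaxations in the edge variables $x_e$. The standard relaxation consists of the degree equations and the subtour elimination inequalities $x(\delta(S))\ge 2$, where $\delta(S)$ is the set of edges leaving $S$. The comb inequalities [5, 10] are usually the next to be added. Exponentially many linear inequalities in the edge variables are needed merely to exclude the integer points that are not tours [14].

Semidefinite constraints are more economical. Cvetković et al. [6] enforced connectivity with one matrix inequality of order $n$. Their relaxation is weaker than the subtour relaxation [9]. Nevertheless, Çezik and Iyengar [3, 4] proved that every subtour elimination inequality is a rank 1 Chvátal-Gomory (C-G) cut for it. They asked whether other classes, the comb inequalities in particular, arise in the same way from a small semidefinite constraint, and they raised the question of integrality gaps.

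De Meijer and Sotirov [17] extended the rank 1 result to subtour inequalities for the quadratic TSP. Gutekunst and Williamson [11, 12] showed that the relaxation of [6] and several later ones have unbounded integrality gaps. These results concern particular relaxations. We consider all semidefinite constraints in the edge variables alone, and measure them by the order $m$ of the matrix. We call such a constraint symmetric if, like that of [6], it is equivariant under relabeling of the vertices.

The theorem of Çezik and Iyengar amounts to saying that every cut has positive value. In Section 2, we determine how large this value can be made. For each $2\le d\le n$ we construct a symmetric constraint of order at most $n^2\binom{n+d}{d}$ that implies
$$x(\delta(S))\ge c\,\min\{1,\,d/|S|\}$$
for every cut, with an absolute constant $c>0$. For $3\le |S|\le n/2$, the constraint of [6] gives only $\Theta(|S|/n^2)$. We prove that our bound is optimal for $|S|\le n/2$, up to a constant factor, among symmetric constraints of that order. The best metric integrality gap among them is $\Theta(n/d)$. Without any symmetry assumption, we show that every constraint of order $m$ has gap $\Omega(n/\log^2(2m))$.

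In Section 3, we answer the question about combs for constraints in the edge variables. Consider the combs in which one tooth has arbitrary size but at most $t$ vertices on one side of the handle, and all other teeth have at most $t$ vertices. We make all of them C-G cuts with a symmetric constraint of order at most $n(en/t)^t$. For symmetric constraints and $384\le t\le n/2$, this is optimal up to a constant in the exponent. To give every comb rank at most 1, an arbitrary constraint needs order $2^{\Omega(\sqrt n)}$, and the least order of a symmetric constraint is $2^{\Theta(n)}$.

The restriction to edge variables is essential. With auxiliary variables, the subtour relaxation has a linear description of polynomial size [20], and combs are C-G cuts for it. For the same reason, lower bounds for semidefinite extended formulations [15, 18] do not imply our results.

Our lower bounds use several known ideas. The encoding of parity by two parallel paths is the one used by Kaibel and Weltge [14] for linear inequalities. Saunderson et al. [19] used parity to bound the order of exact semidefinite descriptions, whereas we need a bound for coarse approximations. The trace argument in Lemma 2 adapts the polynomial method for quantum verifiers [2, 16]. The use of symmetry to bound the size of a formulation goes back to Yannakakis [20].

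## 2 Spectral relaxations of higher order

Let $(V,E)$ be the complete graph on $n\ge 6$ vertices. We write $E(S)$ for the set of edges inside $S$, and $x(A:B)$ for the total weight of the edges between disjoint sets $A$ and $B$. Tours are identified with their incidence vectors.

A *constraint of order $m$* is an affine map $M$ from $\mathbf R^E$ to the real symmetric $m\times m$ matrices. It is *valid* if $M(x)\succeq0$ for every tour $x$. It defines the relaxation
$$K(M)=\{x\in[0,1]^E:\ x(\delta(v))=2\ \text{ for all } v\in V,\ \ M(x)\succeq 0\}.$$
Several constraints are combined as diagonal blocks, and a linear inequality is a block of order one. We call $M$ *symmetric* if there is an orthogonal representation $U$ of the permutation group of $V$ such that
$$M(gx)=U(g)M(x)U(g)'$$
for every permutation $g$ and every $x$.

The constraint of [6] is
$$L(x)\succeq h_n\Big(I-\tfrac1n\mathbf 1\mathbf 1'\Big),\qquad h_n=2-2\cos(2\pi/n),\tag{1}$$
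where $L(x)$ is the weighted Laplacian. Evaluating (1) on the indicator vector of $S$ gives $x(\delta(S))\ge h_n|S|(n-|S|)/n$. For $3\le|S|\le n/2$, equality is attained by a feasible point that is constant on each of $E(S)$, $\delta(S)$ and $E(V\setminus S)$.

### 2.1 Semidefinite constraints based on polynomials

The Laplacian is a quadratic form on vectors indexed by $V$, or equivalently on linear polynomials in variables $\xi_u$, $u\in V$. We replace it by a form on polynomials of degree at most $d$.

Fix an integer $\ell\ge1$. Give the real polynomials the inner product in which distinct monomials are orthogonal and
$$\|\xi^\alpha\|^2=\alpha!\,(4/\ell)^{|\alpha|}.$$
This is a rescaled Bargmann inner product [1]. Let $\partial_u=\partial/\partial\xi_u$. For $B\subseteq V$, let $Q_B$ be the orthogonal projection that sets $\xi_u=0$ for all $u\in B$. Since $(4/\ell)\|\partial_u\xi^\alpha\|^2=\alpha_u\|\xi^\alpha\|^2$, every polynomial $G$ satisfies
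$$\|G-Q_BG\|^2\le\frac4\ell\sum_{u\in B}\|\partial_uG\|^2,\tag{2}$$
$$\frac4\ell\sum_{u\in B}\|Q_B\partial_uG\|^2\le\|G\|^2.\tag{3}$$
Indeed, the right side of (2) weights each monomial by its degree in the variables of $B$. The left side of (3) counts only the monomials for which that degree is one.

For a root $r\in V$, define a quadratic form in the polynomial $F$ by
$$\begin{aligned}\Phi_{r,\ell}(x;F)={}&\ell\sum_{uv\in E}x_{uv}\|\partial_uF-\partial_vF\|^2+\frac1\ell\sum_{u\in V}\|\partial_u^2F-\partial_uF\|^2\\&+\|\partial_rF\|^2-\frac1{96}\|F-F(0)\|^2 .\end{aligned}\tag{4}$$
It is affine in $x$. To see its purpose, take $F=\exp(\sum_u f_u\xi_u)$. The first sum is then proportional to $f'L(x)f$. The second is proportional to the double-well penalty $\sum_u(f_u^2-f_u)^2$, which vanishes on indicator vectors.

**Lemma 1** *If $x$ is a tour, then $\Phi_{r,\ell}(x;F)\ge0$ for every polynomial $F$.*

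*Proof.* Follow the tour from $r$ and divide the vertices into consecutive blocks $B_1,\dots,B_p$. Each block has $\ell$ vertices, except that the last may have fewer. Let $v_b$ be the first vertex of $B_b$, so that $v_1=r$. Put $P_0=I$ and $P_b=Q_{B_1\cup\dots\cup B_b}$.

Write $G_u=\partial_uF$, and write $D_e=G_v-G_u$ for the tour edge $e$ from $u$ to its successor $v$. Let $E_b$ be the set of tour edges that start in $B_b$. Define nonnegative numbers $a_b,\varepsilon_b,\rho_b$ by
$$a_b=\|P_{b-1}G_{v_b}\|,\qquad \varepsilon_b^2=\ell\sum_{e\in E_b}\|D_e\|^2,\qquad \rho_b^2=\frac1\ell\sum_{u\in B_b}\|\partial_uG_u-G_u\|^2 .$$
By the Cauchy-Schwarz inequality, $\|G_u-G_v\|\le\varepsilon_b$ whenever $u$ and $v$ are endpoints of edges in $E_b$.

For $b<p$ and $u\in B_b$ we have
$$G_{v_{b+1}}=(G_{v_{b+1}}-G_u)+(G_u-\partial_uG_u)+\partial_u(G_u-G_{v_b})+\partial_uG_{v_b}.$$
Apply $P_b$ and take the root mean square of the norm over $u\in B_b$. The first two terms contribute at most $\varepsilon_b$ and $\rho_b$. For the third, Cauchy-Schwarz and (3) give
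$$\frac1\ell\sum_{u\in B_b}\|P_b\partial_u(G_u-G_{v_b})\|^2\le\sum_{e\in E_b}\sum_{u\in B_b}\|P_b\partial_uD_e\|^2\le\frac{\varepsilon_b^2}{4}.$$
Since $P_b\partial_u=Q_{B_b}\partial_uP_{b-1}$, inequality (3) bounds the fourth by $a_b/2$. Hence
$$a_{b+1}\le\tfrac12a_b+\tfrac32\varepsilon_b+\rho_b .$$
Writing $|\cdot|$ for the Euclidean norm of a sequence, we obtain $|a|\le2a_1+3|\varepsilon|+2|\rho|$.

The polynomials $P_{b-1}F-P_bF$ are orthogonal and sum to $F-F(0)$. By (2),
$$\|F-F(0)\|^2\le\sum_b\frac4\ell\sum_{u\in B_b}\|P_{b-1}G_u\|^2\le4\sum_b(a_b+\varepsilon_b)^2 .$$
The right side is at most
$$(4a_1+8|\varepsilon|+4|\rho|)^2\le96\,(a_1^2+|\varepsilon|^2+|\rho|^2).$$
The quantities $|\varepsilon|^2$, $|\rho|^2$ and $a_1^2$ are the first three terms of (4). ∎

Restricting these forms to polynomials of bounded degree gives the new relaxations.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. For $2\le d\le n$ there is a valid symmetric constraint $M_d$ of order at most $n^2\binom{n+d}{d}$ such that every $x\in K(M_d)$ satisfies (1) and*
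$$x(\delta(S))\ge c\,\min\{1,\,d/|S|\}\qquad\text{for all }\emptyset\ne S\subsetneq V.$$

*Proof.* For every $r\in V$ and $1\le s\le n-1$, put $\ell=\lceil1200s/d\rceil$. Take as a block the matrix of $\Phi_{r,\ell}(x;\cdot)$ in the basis of monomials of degree at most $d$. Add the block (1). The total order is as stated, and the constraint is valid by Lemma 1. A relabeling of the vertices permutes its rows and columns, so it is symmetric.

Let $x\in K(M_d)$, $|S|=s$ and $r\notin S$. Evaluate the corresponding block on
$$F=\sum_{j=0}^d\frac{\sigma^j}{j!},\qquad\sigma=\sum_{u\in S}\xi_u .$$
With $\lambda=4s/\ell$, the $j$-th term has squared norm $w_j=\lambda^j/j!$. Let $W=w_1+\dots+w_d$, so that $W\ge\lambda$. For $u\notin S$ we have $\partial_uF=0$. For $u\in S$ we have
$$\partial_uF=\sum_{j<d}\frac{\sigma^j}{j!},\qquad \partial_u^2F-\partial_uF=-\frac{\sigma^{d-1}}{(d-1)!}.$$
Therefore
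$$0\le\Phi_{r,\ell}(x;F)\le\ell\,x(\delta(S))(1+W)+\frac\lambda4w_{d-1}-\frac W{96}.$$
Since $\lambda\le d/300$, we have $w_{d-1}\le(2e\lambda/d)^{d-1}\le1/48$. The middle term is thus at most $W/192$, and
$$x(\delta(S))\ge\frac{1}{192\,\ell}\cdot\frac{\lambda}{1+\lambda}.$$
If $\ell=1$, then $\lambda\ge4$. Otherwise $\ell\le2400s/d$ and $\lambda\ge d/600\ge1/300$. In both cases the claim holds with $c=10^{-9}$. ∎

### 2.2 Limits from parity

We next show that a constraint of small order admits points close to a disconnected 2-factor.

Let $q\in\{1,2\}$, and let $\ell\ge4$ be even. Let $y$ be a 2-factor with cycles $C_0,\dots,C_q$, where $C_0$ has at least $2q\ell$ vertices and each other cycle has at least $2\ell$. For each $j=1,\dots,q$, choose a path $a_1\dots a_{2\ell}$ on $C_0$ and a path $b_1\dots b_{2\ell}$ on $C_j$. All these paths are to be vertex-disjoint. We call the $j$-th pair of paths *ladder $j$*.

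For $1\le i\le \ell$, the $i$-th *switch* of a ladder replaces the edges $a_{2i-1}a_{2i}$ and $b_{2i-1}b_{2i}$ by $a_{2i-1}b_{2i}$ and $b_{2i-1}a_{2i}$. For $z\in[-1,1]^{q\times\ell}$, let $x(z)$ give weight $(1+z_{ji})/2$ to the two old edges of each switch and $(1-z_{ji})/2$ to the two new ones. On all other edges $x(z)$ agrees with $y$. Then $x(z)$ satisfies the bounds and the degree equations, and $x(\mathbf 1)=y$. We use three further properties.

* For $0\le\tau\le1$, the point $x(\tau\mathbf 1)$ has total weight $q\ell(1-\tau)$ on edges outside $y$.
* Call a sign vector $z$ *odd* if every ladder has an odd number of entries $-1$, and *even* if every ladder has an even number. An odd number of switches exchanges the ends of the two paths and merges their cycles. So $x(z)$ is a tour when $z$ is odd.
* For $1\le i<\ell$, the permutation $g_{ji}=(a_{2i}\,b_{2i})(a_{2i+1}\,b_{2i+1})$ of ladder $j$ acts on $x(z)$ by negating $z_{ji}$ and $z_{j,i+1}$. These permutations are commuting involutions.

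**Lemma 2** *Let $M$ be a valid constraint of order $m$, and put $\eta=2\ln^2(4m)/\ell$. There are a permutation $g$ and a number $\tau\in[0,1]$ such that*
$$g\,x(\tau\mathbf 1)\in K(M),\qquad \ell(1-\tau)\le\eta .$$
*Suppose in addition that $M$ is symmetric, that $m<\binom{\lfloor n/2\rfloor}{d}$ for an integer $1\le d\le n/4$, and that $2d$ divides $\ell$. Then the conclusion also holds with $\eta=32d/\ell$ and $g$ the identity.*

*Proof.* **Step 1: normalization.** Write $M(x(z))=M_0-R(z)$ with $R$ linear. Since $\ell$ is even, $-z$ is odd whenever $z$ is. Thus $M_0\pm R(z)\succeq0$ for odd $z$. It follows that $M_0\succeq0$ and that $R(z)$ vanishes on $\ker M_0$ for odd $z$. The odd vectors span $\mathbf R^{q\times\ell}$, so the last statement holds for all $z$. If $M_0=0$, then $y\in K(M)$ and we are done.

Otherwise define, on the range of $M_0$,
$$N(z)=M_0^{-1/2}R(z)M_0^{-1/2},\qquad\Lambda(z)=\lambda_{\max}(N(z)).$$
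Then $x(z)\in K(M)$ if and only if $\Lambda(z)\le1$. Also $\|N(z)\|\le1$ for odd $z$.

**Step 2: arbitrary constraints.** Let $T$ be the Chebyshev polynomial of degree $\ell/2-1$. The function $\operatorname{Tr}\big(T(N(z))^2\big)$ is a polynomial in $z$ of degree at most $\ell-2$, and it is at most $m$ on odd vectors.

Under the uniform distribution on odd vectors, any $\ell-1$ coordinates are independent uniform signs. The same holds for even vectors. The two averages of our polynomial therefore agree, so it is at most $m$ at some even vector $z$.

If $\Lambda(z)\le1$, take $\tau=1$. Otherwise write $\Lambda(z)=\cosh\theta$ with $\theta>0$, and take $\tau=1/\Lambda(z)$. Then $\cosh^2((\ell/2-1)\theta)\le m$, so
$$\theta\le\frac{\ln(4m)}{\ell-2}\le\frac{2\ln(4m)}{\ell},\qquad 1-\tau\le\frac{\theta^2}2\le\frac{2\ln^2(4m)}{\ell^2}.$$
In both cases $x(\tau z)\in K(M)$. Since $z$ is even, $x(\tau z)=g\,x(\tau\mathbf 1)$ for a product $g$ of the $g_{ji}$.

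**Step 3: symmetric constraints.** Each $g_{ji}$ fixes $x(0)$, so $U(g_{ji})$ commutes with $M_0$. Conjugating $N(z)$ by it negates the two corresponding entries of $z$. Hence, on sign vectors, $\Lambda$ depends only on the parities of the ladders.

Fix a ladder $j$ and a sign vector $z$ in which that ladder is even. For a switch $i$ of this ladder, let $z^i$ be $z$ with entry $i$ negated. Put $\lambda=\Lambda(z)$ and $\mu=\Lambda(z^i)$, which does not depend on $i$. We claim that
$$\lambda-\mu\le16d/\ell^2.\tag{5}$$
Applying (5) once for each ladder gives $\Lambda(\mathbf 1)\le1+32d/\ell^2$. The lemma then follows with $\tau=(1+32d/\ell^2)^{-1}$.

To prove (5), let $v$ be a unit eigenvector of $N(z)$ for $\lambda$. For $i<k$, let $U_{ik}=U_{ki}=U(g_{ji}\cdots g_{j,k-1})$, and let $U_{ii}=I$. These are symmetric involutions with $U_{hi}U_{hk}=U_{ik}$. For $i\ne k$, conjugation by $U_{ik}$ negates entries $i$ and $k$. By linearity of $N$,
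$$N(z^i)+U_{ik}N(z^i)U_{ik}=N(z)+U_{ik}N(z)U_{ik}.$$
Multiplying by $v'$ on the left and by $U_{ik}v$ on the right gives
$$v'N(z^i)U_{ik}v=\lambda\,v'U_{ik}v\qquad(i\ne k).\tag{6}$$

Define $\alpha_i$ by $v'N(z^i)v=\lambda-2\alpha_i$. Then $\sum_i\alpha_i=v'N(\tilde z)v$, where $\tilde z$ agrees with $z$ on ladder $j$ and is zero elsewhere. We have $\tilde z=\frac1{\ell-2}\sum_i\tilde z^i$, and each $\tilde z^i$ is an average of odd vectors. Thus $\sum_i\alpha_i\le\ell/(\ell-2)\le2$.

Divide the switches of the ladder into $2d$ intervals of length $\ell/(2d)$. For an interval $J$ with first element $h$, put $\psi_J=\sum_{i\in J}U_{hi}v$. Since $U_{hi}N(z^h)U_{hk}=N(z^i)U_{ik}$, equation (6) yields
$$\mu\|\psi_J\|^2\ge\psi_J'N(z^h)\psi_J=\lambda\|\psi_J\|^2-2\sum_{i\in J}\alpha_i .$$
Summing over the intervals,
$$(\lambda-\mu)\sum_J\|\psi_J\|^2\le4.\tag{7}$$

It remains to bound the sum in (7) from below. Extend the transpositions $(a_i\,b_i)$ of the ladder to $\nu=\lfloor n/2\rfloor$ disjoint transpositions. Split $\mathbf R^m$ into their joint eigenspaces, and label each eigenspace by the set $X$ of transpositions that act on it as $-1$.

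Every permutation of the $\nu$ transpositions is induced by a permutation of $V$. So if $X$ labels a nonzero eigenspace, every set of the same size does too, and $\binom{\nu}{|X|}\le m$. This forces $|X|<d$ or $|X|>\nu-d$.

Now $g_{ji}$ acts as $-1$ only if exactly one of its two transpositions lies in $X$. On each nonzero eigenspace, therefore, fewer than $d$ of the $g_{ji}$ act as $-1$. For at least $d$ of the intervals $J$, all the matrices $U_{hi}$ with $i\in J$ then act on that eigenspace as the identity. Decomposing $v$ into its orthogonal components gives
$$\sum_J\|\psi_J\|^2\ge d\Big(\frac{\ell}{2d}\Big)^2=\frac{\ell^2}{4d}.$$
Together with (7), this proves (5). ∎

**Theorem 2** *Let $M$ be a valid constraint of order $m$, and let $1\le s\le n/2$.*

*(a) There are a set $S$ of $s$ vertices and a point $x\in K(M)$ with $x(\delta(S))\le8\ln^2(4m)/s$.*

*(b) Suppose that $M$ is symmetric and $m<\binom{\lfloor n/2\rfloor}{d}$, where $1\le d\le n/4$. Then for every set $S$ of $s$ vertices there is $x\in K(M)$ with $x(\delta(S))\le128d/s$.*

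*Proof.* If $s<8$ in (a), or $s<8d$ in (b), a tour with $x(\delta(S))=2$ suffices. Otherwise apply Lemma 2 with $q=1$ to a 2-factor with one cycle on $S$ and one on its complement. Take $\ell$ to be the largest multiple of $2$ in (a), or of $2d$ in (b), that does not exceed $s/2$. Then $\ell\ge\max\{4,s/4\}$. The resulting point has weight at most $\eta$ on $\delta(gS)$. ∎

### 2.3 Integrality gaps

The *metric gap* of $M$ is the supremum of the ratio between the cost of an optimal tour and the minimum cost over $K(M)$. The supremum is taken over nonnegative costs that satisfy the triangle inequality.

**Corollary 1** *Every valid constraint of order $m$ has metric gap at least $n/(12\ln^2(4m))$. Moreover, for $2\le d\le n$, the following hold among valid symmetric constraints of order at most $n^2\binom{n+d}{d}$.*

*(a) For $1\le|S|\le n/2$, the largest lower bound on $x(\delta(S))$ that can be enforced is $\Theta(\min\{1,d/|S|\})$.*

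*(b) The smallest achievable metric gap is $\Theta(n/d)$.*

*Proof.* Give cost 1 to the edges of $\delta(S)$ and cost 0 to the others. An optimal tour costs 2. So Theorem 2(a) with $s=\lfloor n/2\rfloor\ge n/3$ proves the first claim.

If $d\le n/1000$, then
$$n^2\binom{n+d}{d}\le\Big(\frac{2en}{d}\Big)^{2d}<\Big(\frac{n}{12d}\Big)^{4d}\le\binom{\lfloor n/2\rfloor}{4d}.$$
Theorem 2(b), with $4d$ in place of $d$, gives a feasible point with $x(\delta(S))=O(d/|S|)$. In all cases some tour has $x(\delta(S))=2$, which also covers $d>n/1000$. With Theorem 1 this proves (a). Taking $|S|=\lfloor n/2\rfloor$ gives the lower bound in (b).

For the upper bound in (b), let $x\in K(M_d)$. Every cut has value at least $\kappa=cd/n$. Let $k(\theta)$ be the number of components of the graph formed by the edges of cost at most $\theta$. The edges of cost greater than $\theta$ have $x$-weight at least $\kappa(k(\theta)-1)/2$. A minimum spanning tree costs $\int_0^\infty(k(\theta)-1)\,d\theta$, so $x$ costs at least $\kappa/2$ times as much. An optimal tour costs at most twice as much as the tree. The gap is therefore at most $4/\kappa$. ∎

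## 3 Chvátal-Gomory rank of the comb inequalities

Let $K$ be a compact convex set. For an integer vector $a$, the inequality $a'x\le\lfloor\max_{x\in K}a'x\rfloor$ is a *C-G cut* for $K$. The *closure* $K^{(1)}$ is the intersection of all C-G cuts. An inequality has *rank at most 1* if it is valid for $K^{(1)}$, and higher ranks are defined by repeating the operation.

The degree equations give $x(E(S))=|S|-x(\delta(S))/2$. Thus $x(E(S))\le|S|-1$ is a C-G cut for $K(M)$ as soon as $x(\delta(S))>0$ throughout $K(M)$. For the constraint (1), this is the result of [3].

A *comb* consists of a handle $H\subset V$ and pairwise disjoint teeth $T_1,\dots,T_k$, with $k\ge3$ odd. The two *sides* $A_i=T_i\cap H$ and $B_i=T_i\setminus H$ of each tooth must be nonempty. The comb inequality is
$$x(E(H))+\sum_{i=1}^kx(E(T_i))\le|H|+\sum_{i=1}^k|T_i|-\frac{3k+1}2 .\tag{8}$$
Under the degree equations, its slack is
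$$\operatorname{sl}(x)=\frac{\varphi(x)-3k-1}{2},\qquad\text{where }\ \varphi(x)=x(\delta(H))+\sum_{i=1}^kx(\delta(T_i)).$$

Let $\mathcal C_t$ be the class of combs in which one tooth has a side with at most $t$ vertices and every other tooth has at most $t$ vertices. The class $\mathcal C_2$ already contains the 2-matching combs, whose teeth all have two vertices. The class $\mathcal C_4$ contains the combs with teeth of two or four vertices, whose separation is NP-hard [8]. The class $\mathcal C_{\lfloor n/2\rfloor}$ contains all combs.

**Lemma 3** *For $2\le t\le n/2$ there is a valid symmetric constraint of order at most $n(en/t)^t$ for which the inequality of every comb in $\mathcal C_t$ is a C-G cut.*

*Proof.* For each set $A$ with $1\le|A|\le t$, let $L_A(x)$ be the Laplacian of the weighted graph induced on $V\setminus A$. Impose
$$x(\delta(A))\ge2,\qquad L_A(x)+\big(x(\delta(A))-2\big)I\succeq\frac1{n^2}\Big(I-\frac{\mathbf 1\mathbf 1'}{n-|A|}\Big).\tag{9}$$
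This system is symmetric and has total order at most $n\sum_{j\le t}\binom nj\le n(en/t)^t$.

A tour with $x(\delta(A))=2$ induces a Hamiltonian path on $V\setminus A$, whose second Laplacian eigenvalue is at least $4/n^2$. Every other tour has $x(\delta(A))\ge4$. So (9) is valid.

Let $x$ be feasible. Let $T_1$ be the exceptional tooth, with sides $A$ and $B$, where $|A|\le t$. Evaluating (9) on the indicator vector of $B$ gives
$$x(B:V\setminus T_1)+|B|\big(x(\delta(A))-2\big)>0 .$$
Both terms are nonnegative. Hence
$$x(\delta(T_1))+x(A:B)=x(\delta(A))+x(B:V\setminus T_1)>2 .$$
For $i\ge2$, the linear inequalities in (9) give
$$x(\delta(T_i))+x(A_i:B_i)=\tfrac12\big(x(\delta(A_i))+x(\delta(B_i))+x(\delta(T_i))\big)\ge3 .$$
Since $x(\delta(H))\ge\sum_ix(A_i:B_i)$, we obtain $\varphi(x)>3k-1$. Thus $\operatorname{sl}(x)>-1$ on the compact feasible set, and rounding gives (8). ∎

The situation changes once a single tooth is large on both sides. To show this we use two published results.

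* For $n\ge6$, the degree equations define the affine hull of the tours, and every comb inequality defines a facet of their convex hull [10].
* The closure of a compact convex set is the intersection of finitely many of its C-G cuts [7].

The passage from a large violation to a rank bound is of the kind studied by Hartmann et al. [13].

**Lemma 4** *Let $M$ be a valid constraint, and let $\ell$ and $\eta$ be as in either part of Lemma 2, with $\eta\le1/3$. Consider a comb with $|A_1|,|B_1|\ge2\ell$ and $|V\setminus T_1|\ge4\ell$. Then the inequality of some relabeling of this comb has rank at least 2 for $K(M)$. If $M$ is symmetric, this holds for the comb itself.*

*Proof.* Form a cycle $C_0$ on $V\setminus T_1$ as follows. Traverse each of $T_2,\dots,T_k$ by a path that crosses $\delta(H)$ once. Join these $k-1$ paths cyclically, alternately inside and outside $H$, which is possible because $k-1$ is even. Insert the vertices that lie in no tooth into a connection on their own side of the handle.

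Let $y$ consist of $C_0$, a cycle on $A_1$ and a cycle on $B_1$. Then $\varphi(y)=3(k-1)$. Apply Lemma 2 with $q=2$. The coefficients of $\varphi$ lie between 0 and 3, so
$$\varphi(x(\tau\mathbf 1))\le3(k-1)+6\eta\le3k-1 .$$
After relabeling the comb by $g$, we have a point $x^*\in K(M)$ with $\operatorname{sl}(x^*)\le-1$.

Suppose that this comb inequality is valid for $K(M)^{(1)}$. The closure contains all tours and satisfies the degree equations, so the inequality defines a facet of it. One of the finitely many C-G cuts that describe the closure, say $a'x\le\beta$, defines the same facet. On the affine hull of the tours we then have
$$\beta-a'x=\theta\operatorname{sl}(x)\qquad\text{for some }\theta>0 .$$

Replace the cycles on $A_1$ and $B_1$ by one cycle on $T_1$ that crosses $\delta(H)$ twice. This gives an integer point of the affine hull with slack $-1$. Hence $\theta$ is an integer, and $\theta\ge1$. But then $a'x^*\ge\beta+1$, which contradicts $\beta=\lfloor\max_{K(M)}a'x\rfloor$.

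If $M$ is symmetric, relabeling does not change the rank. ∎

For example, apply Lemma 4 to the constraint (1), with $d=2$ and $\ell=192$. Every comb with $|A_1|,|B_1|\ge384$ and $|V\setminus T_1|\ge768$ has rank exactly 2. The upper bound holds because the first closure satisfies all subtour elimination inequalities.

**Theorem 3** *Let $2\le t\le n/2$, and let $M$ be a valid constraint of order $m$ in the edge variables. Suppose that the inequality of every comb with three teeth, each of at most $t$ vertices, has rank at most 1 for $K(M)$. Then*
$$m\ge\tfrac14\,e^{\sqrt t/7}.$$
*If $M$ is symmetric, then also*
$$m\ge\binom{\lfloor n/2\rfloor}{\lfloor t/384\rfloor}.$$

*Proof.* The first bound is trivial for $t<16$, and the second for $t<384$. Take a comb with $|A_1|=|B_1|=\lfloor t/2\rfloor$ and two further teeth of two vertices each. It meets the size conditions of Lemma 4 whenever $\ell\le t/4$.

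Let $\ell$ be the largest even integer not exceeding $t/4$, so that $\ell\ge\max\{4,t/8\}$. Lemma 4 forces $2\ln^2(4m)/\ell>1/3$. Thus $\ln^2(4m)>t/48$, which gives the first bound.

For the second, take $d=\lfloor t/384\rfloor$ and $\ell=96d$. If $m<\binom{\lfloor n/2\rfloor}{d}$, then Lemma 4 applies with $\eta=1/3$, a contradiction. ∎

Lemma 3 and Theorem 3 together give the following.

**Corollary 2** *For $384\le t\le n/2$, the least order of a valid symmetric constraint for which all combs in $\mathcal C_t$ have rank at most 1 is $\exp(\Theta(t\log(n/t)))$. For the class of all combs, the least order is $2^{\Theta(n)}$ among valid symmetric constraints, and it is $2^{\Omega(\sqrt n)}$ among all valid constraints in the edge variables.*

## 4 Conclusion

Among symmetric semidefinite constraints in the edge variables, the relaxations of Theorem 1 give the best cut values and the best metric gap for their order, up to constant factors. For fixed $t$, a constraint of polynomial order extends the rank 1 property of the subtour elimination inequalities to the combs in $\mathcal C_t$. No constraint of polynomial order in the edge variables, symmetric or not, extends it to all combs.

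Without symmetry our bounds do not meet. The order needed for all combs lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$, and the best gap at polynomial order lies between $\Omega(n/\log^2n)$ and $O(n)$. The lower bounds do not apply to constraints with auxiliary variables, such as the coloring constraint of [3]. We have not optimized the constants or tested the relaxations computationally.
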